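# The Value of Re-allocation in Robust Parallel Machine Scheduling with Low-Rank Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain task durations are often driven by a few common factors, and a schedule can often be revised only a few times. We ask what each revision is worth when the objective is the worst-case makespan on $m$ identical machines. Suppose that the uncertainty set spans a space of dimension $k$. We show that the worst ratio of static allocation to perfect hindsight is $\sqrt k$, and that $r\ge1$ re-allocations of the unstarted tasks reduce it to $((r+1)k/m)^{1/(r+1)}$. Each value is exact up to an absolute additive constant when $m$ is at least its square, and we determine the order of the ratio for all $m$, $k$ and $r$. The bounds do not depend on the number of tasks or on the shape of the set. Timing is essential. When $m\ge k$, one well-timed re-allocation gives a constant ratio, whereas one made at the first task completion leaves the ratio at $\sqrt k$.

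## 1. Introduction

Cohen, Postek and Shtern (2021) study parallel machine scheduling in which the task durations lie in a known uncertainty set and are revealed as tasks finish. They compare static allocation (SA), which fixes each task's machine in advance, with the fully adaptive robust policy (AR) and with perfect hindsight (PH). They also propose a two-stage static allocation heuristic (2SSA), which adapts once, when the first task completes. They prove that adaptivity has no worst-case value under box uncertainty, so its value comes from dependence between the durations.

This leads to a quantitative question. How complex must the dependence be for adaptivity to pay, and how much of the gain does each adaptation deliver?

We measure complexity by the *rank* $k$ of the uncertainty set, the dimension of its linear span. A factor model $d=d^0+A\xi$ with $f$ factors has rank at most $f+1$, whatever the number of tasks and the constraints on $\xi$. We measure adaptivity by the number $r$ of times that the unstarted tasks may be redistributed. The following table summarizes the answer.

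| Policy | Re-allocations | Worst ratio to PH |
|---|---|---|
| SA | none | $\sqrt k$ |
| 2SSA | one, at the first completion | $\sqrt k$ |
| Best two-stage policy | one, at a chosen time | $\sqrt{2k/m}$ |
| Best $(r+1)$-stage policy | $r\ge 1$, at chosen times | $((r+1)k/m)^{1/(r+1)}$ |

An entry $\tau$ is exact up to an absolute additive constant when $m\ge\tau^2$. For every $m$, the ratio is $\Theta(\min\{m,1+\tau\})$ with absolute constants.

We make four contributions.

1. We construct a static allocation that is within a factor $\sqrt k+2$ of the hindsight optimum in every scenario, and show that this is tight up to the additive constant. General vector-balancing theorems give a bound linear in $k$.
2. We prove matching upper and lower bounds for every number of re-allocations, including the leading constant. In particular, a constant ratio takes on the order of $\log(k/m)$ re-allocations when $m$ and $k/m$ are large.
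3. We show that adapting at the first completion improves the worst ratio by at most an additive constant.
4. We give a policy that never uses the observed durations and tolerates errors in the factor model. Its ratio is $O(k^{1/(r+2)})$, the best possible order for a bound that holds for all $m$.

Section 2 discusses related work, and Section 3 defines the model. Section 4 treats SA and 2SSA, and Section 5 treats policies that choose when to re-allocate. Sections 6 and 7 give practical implications and open questions. The proofs are in Appendix A.

## 2. Literature review

### 2.1. Static robust scheduling

Cohen et al. (2021) bound SA/PH for two machines and a budgeted set whose deviations are proportional to the nominal durations. Bougeret et al. (2021) approximate the best static allocation under budgeted uncertainty, with the static optimum as the benchmark. Alghouass et al. (2026) use an instance with $m^2$ tasks to show that a deterministic allocation can lose a factor $\Omega(m)$ against the optimum of the realized scenario. Our static lower bound extends this pigeonhole example to any number of machines.

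A set of $R$ explicit scenarios gives an instance of vector scheduling. Randomized rounding then yields a ratio of $O(\log R/\log\log R)$ (see Harris and Srinivasan 2019). This is stronger than our bound when there are few scenarios, but the rank does not limit their number.

The closest result that depends on dimension alone is due to Bárány and Doerr (2006). Any vectors in the unit ball of a $k$-dimensional normed space can be split into $m$ classes whose sums are within $2.0005k$ of the average class sum. Viewing each task as a linear function of the scenario gives $\mathrm{SA}\le(2.0005k+1)\,\mathrm{PH}$. Theorem 1 reduces this factor to $\sqrt k+2$.

### 2.2. Scheduling with limited adaptivity

For independent random durations, fixed assignments can lose a factor $\Omega(\log m/\log\log m)$ in expectation (Gupta et al. 2021). Sagnol and Schmidt genannt Waldschmidt (2021) allow delayed or periodic reassignment of unstarted tasks and obtain a tight ratio of $\Theta(\log\log m)$. We use their description of a policy through machine queues, but our durations are dependent and adversarial. Alemán Espinosa et al. (2026) reserve a few machines for each task and choose among them after all durations are revealed.

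Balance is also traded against the number of scheduling operations in chunk scheduling (Bast 2000) and work stealing (Tchiboukdjian et al. 2013). The idea that repeated redistribution shrinks the backlog geometrically is familiar there. Those analyses depend on the number or total size of the tasks. We know of no earlier bound on the value of re-allocation in terms of rank.

## 3. Notation and definitions

There are $n$ tasks and $m$ identical machines. All tasks are available at time $0$ and cannot be preempted. The duration vector $d$ lies in a bounded set $U\subseteq\mathbb R^n_{\ge0}$ that contains a nonzero vector. We write $[n]=\{1,\dots,n\}$ and $d(A)=\sum_{i\in A}d_i$.

Let $\mathrm{OPT}(d)$ be the minimum makespan when $d$ is known, and let $\mathrm{PH}=\sup_{d\in U}\mathrm{OPT}(d)$. Clearly,
$$\max_i d_i\le \mathrm{OPT}(d),\qquad d([n])\le m\,\mathrm{OPT}(d).\tag{1}$$

We consider the following policies. All are deterministic and use only the history observed so far.

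- **Policies with $r$ re-allocations.** At time $0$, the tasks are placed in $m$ queues, and each machine processes its queue without pause. At most $r$ times, at moments of its choice, the scheduler may redistribute all unstarted tasks among the queues. The periods between allocations are *stages*. We write $V_r$ for the infimum of the worst-case makespan over these policies. Thus $V_0=\mathrm{SA}$.
- **2SSA.** One task is started on each machine. At the first completion, all other tasks are allocated statically. This extends the two-machine rule of Cohen et al. (2021) to $m$ machines.
- **AR.** Whenever a machine becomes free, the scheduler chooses an unstarted task for it.

We also write 2SSA and AR for the best worst-case makespans in these classes. Simultaneous events are processed in a fixed order, and a re-allocation may take place between them.

Our object of study is
$$\rho_r(m,k)=\sup\{V_r/\mathrm{PH}:\ n\ge1,\ \dim\operatorname{span}U\le k\}.$$
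By (1), $1\le\rho_r(m,k)\le m$.

Graham (1966) showed that a schedule that never idles a machine while a task waits has makespan at most $d([n])/m+(1-1/m)\max_i d_i$. Hence $\mathrm{PH}\le\mathrm{AR}\le2\,\mathrm{PH}$, and $\rho_r$ also measures the loss against full adaptivity within a factor of two.

The bounds use the quantities
$$\tau_0=\sqrt k,\qquad \tau_r=\left(\frac{(r+1)k}{m}\right)^{1/(r+1)}\quad(r\ge1),\qquad L_r=\frac{m\tau_r}{m+\tau_r}.$$
Note that $L_r\ge\frac12\min\{m,\tau_r\}$ and $L_r\ge\tau_r-\tau_r^2/m$.

Finally, let $E\subseteq\mathbb R^n$ be a subspace of dimension $k$, usually $\operatorname{span}U$, and let $\Pi$ be the orthogonal projection onto $E$. The *leverage score* of task $i$ is $\ell_i=\Pi_{ii}$. These scores are nonnegative and sum to $k$. Task $i$ is *determined* by a set $F$ of tasks if, on $E$, the coordinate $d_i$ is a linear combination of the coordinates in $F$.

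## 4. Comparing the static policies with perfect hindsight

### 4.1. Performance bounds for static allocation

If $\mathrm{OPT}(d)\le1$, then (1) gives $\sum_i d_i^2\le m$. All such scenarios therefore lie in a Euclidean ball of $E$, and it suffices to balance the tasks in a Euclidean norm.

We do so with the standard local-optimality argument for maximum cuts. Each task is represented by a vector in $E$, with an extra coordinate proportional to its leverage score. The extra coordinate lets us bound all machines simultaneously without losing a constant factor.

**Lemma 1.** *Every $A\subseteq[n]$ has a partition $J_1,\dots,J_m$ such that*
$$d(J_j)\le2+\sqrt{\ell(A)}$$
*for all $j\in[m]$ and all $d\in E\cap[0,1]^n$ with $d([n])\le m$.*

Taking $A=[n]$ gives the upper bound below. The lower bound uses $k$ families of identical tasks.

**Theorem 1.**

*(a) For every $k$-dimensional subspace $E$, there is a static allocation whose makespan is at most $(\sqrt k+2)\,\mathrm{OPT}(d)$ for every nonnegative $d\in E$.*

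*(b) For all $m$ and $k$, there is a set of rank $k$ with $\mathrm{PH}=\mathrm{AR}=1$ and $\mathrm{SA}\ge L_0-1$.*

*In particular, $|\rho_0(m,k)-\sqrt k|\le2$ whenever $m\ge k$.*

The allocation in part (a) depends only on $E$. The scheduler needs to know how the factors affect the tasks, but needs no bounds on the factors themselves.

### 4.2. Adapting at the first completion

A five-task example shows why timing matters. Let $m=2$ and $U=\{d\in\{0,1\}^5:d([5])\le2\}$, so that $\mathrm{PH}=1$.

- Under 2SSA, the adversary gives the first two tasks duration $0$. Two of the other three are then allocated to the same machine, and the adversary gives both duration $1$. The makespan is $2$.
- Alternatively, start from any allocation and wait until each machine is idle or running a unit task. If both run unit tasks, the remaining durations are $0$. Otherwise, move all waiting tasks to an idle machine. The makespan is at most $1$.

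The weakness of 2SSA in this example extends to every rank.

**Proposition 1.** *For all $m$ and $k$, there is a set of rank $k$ with $\mathrm{2SSA}\ge(L_0-3)\,\mathrm{AR}$.*

Conversely, starting any $m$ tasks and then following Theorem 1 gives $\mathrm{2SSA}\le(\sqrt k+3)\,\mathrm{PH}$. For $m\ge k$, the worst ratios of SA and 2SSA are therefore both $\sqrt k+O(1)$.

## 5. Policies with timed re-allocations

### 5.1. An informative first allocation

The first allocation should reveal as much as possible about the scenario. The difficulty is that the adversary decides which machines finish their queues. The next lemma gives an allocation that is informative for every such choice.

**Lemma 2.** *There is a partition $J_1,\dots,J_m$ of $[n]$ with the following property. For every $B\subseteq[m]$ with $|B|=\varphi m\le m/4$, the number of tasks not determined by $\bigcup_{j\notin B}J_j$ is at most*
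$$\lceil k/m\rceil(1+3\varphi)\,\varphi m+m.$$

When a small fraction $\varphi$ of the machines is still busy, only about $\varphi k+O(m)$ durations remain unknown. This is why $n$ does not appear in our bounds. The proof spreads a basis evenly and places the other tasks at random. Its analysis uses the sequential exposure argument of Karger, Klein and Tarjan (1995).

### 5.2. The threshold policy

Waiting is cheap while many machines are busy, because the total work is bounded. Re-allocating is effective when few are busy, because few tasks remain. We balance these effects with a threshold that decreases toward a target time $T$.

Consider a stage that begins at time $s_0<T$ with $p\ge1$ re-allocations left and a parameter $\beta>0$. For $s\in[s_0,T]$, define
$$\beta(s)=\beta\left(\frac{T-s}{T-s_0}\right)^{1/p},\qquad \theta(s)=\frac{p+1}{p}\,\beta(s).$$
For $p\ge0$, let $g_p(h,\beta)=h/((p+1)\beta^p)$. Direct calculation gives, for $s<T$,
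$$\int_{s_0}^s\theta(u)\,du=\beta\,(T-s_0)-\beta(s)\,(T-s),\tag{2}$$
$$\theta(s)\,g_p(T-s_0,\beta)=g_{p-1}(T-s,\beta(s)).\tag{3}$$
Informally, $g_p(h,\beta)$ is the queue length that can be cleared in time $h$ with $p$ re-allocations, if at most $m\beta h$ work remains.

Scale the durations so that $\mathrm{PH}=1$. The policy is as follows.

1. Set $T=\max\{\tau_r,4\}+4$, $s_0=0$, $\beta=1/T$ and $p=r$. Use the allocation of Lemma 2, and call all tasks *open*.
2. Wait until the first time $s\ge s_0$ at which, after all events at $s$, at most $\theta(s)m$ machines hold an unfinished open task.
3. If this is the first re-allocation, *close* every task determined by the completed tasks. The durations of closed tasks are now known.
4. Distribute the unstarted open tasks as evenly as possible. Append the unstarted closed tasks to the queues, using an optimal partition for their known durations.
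5. Replace $(s_0,\beta,p)$ by $(s,\beta(s),p-1)$. If $p\ge1$, return to Step 2.

### 5.3. Matching performance bounds

The adversary can use the same threshold. It keeps the $\lceil\theta(s)m\rceil$ longest queues blocked and lets the others empty at no cost. Identity (2) controls the work it spends. Identity (3) shows that enough tasks remain whenever the scheduler re-allocates. The two strategies give our main result.

**Theorem 2.** *For all $m,k,r\ge1$,*
$$L_r-5\ \le\ \rho_r(m,k)\ \le\ \min\bigl\{m,\ \max\{\tau_r,4\}+8\bigr\}.$$
*Moreover, there is a set of rank $k$ with $\mathrm{PH}=\mathrm{AR}=1$ and $V_r\ge L_r-2r-3$.*

If $m\ge\tau_r^2$, then $\tau_r-6\le\rho_r(m,k)\le\tau_r+12$. For fixed $r$, the last statement shows that $\tau_r$ is also the correct leading term against AR.

The first re-allocation has a special role. When $k\le8m$, it already gives $V_1\le12\,\mathrm{PH}$, although SA and 2SSA can lose a factor of order $\sqrt k$. For larger ranks, the required number of re-allocations grows logarithmically.

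**Corollary 1.** *Let $r\ge1$. If $r\ge\log_2(k/m)$, then $\rho_r(m,k)\le12$. Conversely, if $\rho_r(m,k)\le c$ and $m\ge2c+10$, then*
$$r+1\ge\frac{\log(k/m)}{\log(2c+10)}.$$

Our lower bounds use finite sets. Taking the convex hull preserves the rank and cannot decrease $V_r$. By (1) and Graham's bound, it at most doubles PH. All the orders of magnitude therefore also hold for polytopes.

### 5.4. A policy that does not use observed durations

Step 3 of the threshold policy relies on exact linear relations between durations. If these relations are only approximate, we can instead make each re-allocation shrink the total leverage score of the backlog, and then apply Lemma 1.

**Theorem 3.** *Let $E$ have dimension $k$, and let $r\ge1$. There is a policy with $r$ re-allocations that observes only which machines are busy and which tasks are unstarted, and whose makespan on $d$ is at most*
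$$\bigl(2k^{1/(r+2)}+6\bigr)\,\mathrm{OPT}(\hat d)\qquad\text{whenever }0\le d\le\hat d\in E.$$
*Furthermore,*
$$\tfrac12k^{1/(r+2)}-6\ \le\ \sup_m\rho_r(m,k)\ \le\ 2k^{1/(r+2)}+6.$$

In the worst case over $m$, successive re-allocations thus turn the square root into a cube root, a fourth root, and so on.

The policy also tolerates a separate error in each task. If $\hat d_i/(1+\alpha)\le d_i\le\hat d_i$ for all $i$, then $\mathrm{OPT}(\hat d)\le(1+\alpha)\mathrm{OPT}(d)$. The guarantee worsens by only a factor $1+\alpha$, even though such errors can raise the rank to $n$.

## 6. Managerial insights

First, the number of risk factors limits what flexibility can save. If a few factors explain the durations, a carefully chosen fixed allocation stays within a small factor of hindsight, however large the system is.

Second, a scarce opportunity to revise the schedule should be kept until most machines have run out of work. At that point the backlog is concentrated, and the completed tasks reveal much of the scenario. The first completion need not provide either advantage.

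Third, the relevant quantity after one revision is the number of factors per machine. One revision gives a constant ratio when this quantity is bounded. Each doubling of it requires at most one more revision to retain the guarantee.

These conclusions concern worst cases and are most informative for many machines. They are consistent with the good performance of 2SSA on the random two-machine instances of Cohen et al. (2021).

## 7. Future research

1. When $m$ and $\tau_r$ are comparable, the leading terms of our bounds differ by a factor of at most two. The exact ratio in this range remains open.
2. With task-specific errors, Theorem 3 retains the order $k^{1/(r+2)}$. We do not know how much of the further improvement in Theorem 2 survives when $m$ is large.
3. The construction in Lemma 2 succeeds with probability at least $1/2$. An efficient deterministic construction would be useful.

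## Appendix A. Proofs

### Proof of Lemma 1

For $x\in E$, we have $x_i=(\Pi e_i)^\top x$, so
$$x_i^2\le\ell_i\sum_a x_a^2.\tag{4}$$
The lemma is therefore immediate if $\ell(A)=0$. It is also immediate if $|A|\le m$. Otherwise, let $R=\sqrt{\ell(A)}$ and $\lambda_i=m\ell_i$.

Place the $m$ tasks of $A$ with the largest scores on different machines. They contribute at most $1$ to each load. It remains to partition the rest, $A'$, with loads at most $R+1$.

Let $\bar\Lambda=\lambda(A')/m$ and $\lambda^*=\max_{i\in A'}\lambda_i$. Since $\bar\Lambda=\ell(A')$ and $\lambda^*\le\ell(A\setminus A')$,
$$\bar\Lambda+\lambda^*\le R^2.\tag{5}$$

Equip $E$ with the inner product
$$\langle x,y\rangle=\frac1m\sum_i x_iy_i+\frac1{2R}\cdot\frac{x(A')}{m}\cdot\frac{y(A')}{m}$$
and its norm $\|\cdot\|$. Every $d$ in the statement satisfies $\|d\|^2\le1+1/(2R)$.

Define $v_i\in E$ by $\langle v_i,x\rangle=x_i$ for all $x\in E$, and let $\mu=\frac1m\sum_{i\in A'}v_i$. By (4), $\langle v_i,x\rangle^2\le\lambda_i\|x\|^2$. Also, $\langle\mu,x\rangle^2=(x(A')/m)^2\le2R\|x\|^2$. Hence
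$$\|v_i\|^2\le\lambda_i,\qquad\|\mu\|^2\le2R.$$

Let $w_i=(v_i,\lambda_i/R)$ in the orthogonal sum $E\oplus\mathbb R$. For a partition $J'_1,\dots,J'_m$ of $A'$, write
$$W_j=\sum_{i\in J'_j}w_i=(S_j,\Lambda_j/R).$$
Choose a partition that minimizes $\sum_j\|W_j\|^2$. Moving $i\in J'_j$ to another part $j'$ changes this sum by $2(\|w_i\|^2-\langle w_i,W_j-W_{j'}\rangle)$. Therefore
$$\langle w_i,W_j-W_{j'}\rangle\le\|w_i\|^2\le\lambda_i(1+\lambda^*/R^2).$$
This also holds for $j'=j$. Averaging over $j'\in[m]$ and summing over $i\in J'_j$ gives
$$\langle S_j,S_j-\mu\rangle+\frac{\Lambda_j(\Lambda_j-\bar\Lambda)}{R^2}\le\Lambda_j\left(1+\frac{\lambda^*}{R^2}\right).$$
By (5),
$$\langle S_j,S_j-\mu\rangle\le2\Lambda_j-\Lambda_j^2/R^2\le R^2.$$
Thus $\|S_j-\mu/2\|^2\le R^2+R/2$. Since $\langle\mu,d\rangle=d(A')/m\le1$, the Cauchy–Schwarz inequality yields
$$d(J'_j)=\tfrac12\langle\mu,d\rangle+\langle S_j-\mu/2,d\rangle\le\frac12+\sqrt{\left(R^2+\frac R2\right)\left(1+\frac1{2R}\right)}=R+1.\qquad\blacksquare$$

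### Proof of Theorem 1

For (a), apply Lemma 1 with $A=[n]$. By (1), its hypotheses hold for $d/\mathrm{OPT}(d)$ whenever $d\in E$ is nonnegative and nonzero.

For (b), let $c=\lceil m/\sqrt k\rceil\le m$ and $t=\lfloor m/c\rfloor\ge1$. Then
$$\frac{kc}{m}\ge\sqrt k\ge t>\frac{m}{m/\sqrt k+1}-1=L_0-1.\tag{6}$$
Create $k$ families of $c$ tasks each. A scenario gives duration $1$ to the tasks of at most $t$ families and duration $0$ to all other tasks. This set has rank $k$. Each scenario has at most $m$ unit tasks, so $\mathrm{PH}=\mathrm{AR}=1$.

By (6), every static allocation puts at least $t$ tasks on some machine. Choose $t$ of them and give their families duration $1$. The makespan is at least $t$. $\blacksquare$

### Proof of Proposition 1

Use the same families, and fix $0<\varepsilon<1/2$. Each family now has a common duration in $\{\varepsilon,2\varepsilon,1\}$, and at most $t$ families have duration $1$. The rank is $k$.

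Under any AR policy, some machine runs a short task whenever a unit task is waiting. All unit tasks therefore start by time $2\varepsilon n$. Once they finish, at most $2\varepsilon n$ work remains. Hence $\mathrm{AR}\le1+4\varepsilon n$.

Given a 2SSA policy, choose a family that contains an initially started task, and give it duration $\varepsilon$. Give every other family duration $2\varepsilon$ or $1$. The first completion occurs at time $\varepsilon$, and the allocation made then does not depend on the latter choices.

At least $kc-m-c\ge kc-2m$ unstarted tasks lie outside the chosen family. By (6), some machine receives at least $t-2$ of them. Giving duration $1$ to the families of $\max\{t-2,0\}$ such tasks shows that $\mathrm{2SSA}\ge t-2>L_0-3$. The claim follows for sufficiently small $\varepsilon$. $\blacksquare$

### Proof of Lemma 2

Choose $k$ tasks whose coordinates form a basis of the linear functions on $E$. Place at most $\lceil k/m\rceil$ of these *basis tasks* on each machine. Assign every other task independently to a uniformly random machine.

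Fix $B$ with $|B|=\varphi m\le m/4$. Let $h\le\lceil k/m\rceil\varphi m$ be the number of basis tasks on machines in $B$. Initialize $F$ to the other $k-h$ basis tasks.

Scan the non-basis tasks in a fixed order. Skip a task if the current $F$ determines it. Otherwise, reveal its machine. If that machine is outside $B$, call the trial a *success* and add the task to $F$. If it is in $B$, call the trial a *failure*.

Each success increases the rank of the coordinates in $F$, so no trial takes place after $h$ successes. Conditional on the past, each trial fails with probability $\varphi$. The number $X$ of failures is therefore stochastically dominated by the number of failures before the $h$-th success in independent trials. It follows that
$$\mathbb E[2^X]\le\left(\frac{1-\varphi}{1-2\varphi}\right)^h\le(1+2\varphi)^h\le2^{3\varphi h}.$$
By Markov's inequality, $\Pr[X>3\varphi h+m]\le2^{-m}$.

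The final set $F$ lies in $\bigcup_{j\notin B}J_j$. Every task that it does not determine is a basis task on a machine in $B$ or a failure. So the number of undetermined tasks is at most $h+X$.

There are at most $2^{m-1}$ eligible sets $B$, since a set and its complement cannot both be eligible. With probability at least $1/2$, we thus have $h+X\le h(1+3\varphi)+m$ for all of them. $\blacksquare$

### Proof of Theorem 2: upper bound

Since $\tau_r$ increases with $k$, we may assume that the rank is exactly $k$. With $\mathrm{PH}=1$, each duration is at most $1$ and the total work is at most $m$. Throughout the threshold policy, $\beta\le1/T$ and $T\ge8$, so $\theta(s)\le2/T\le1/4$.

We associate a number $z\ge0$ with each stage, and show that the following hold at its start:

- (i) The unprocessed work is at most $m\beta\,(T-s_0)$.
- (ii) $z\le g_p(T-s_0,\beta)$.
- (iii) In every stage after the first, each queue contains at most $z+2$ open tasks.

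*The first stage.* Set $z=\lceil k/m\rceil(1+6/T)$. Property (i) holds because $\beta=1/T$. Since $T-4\ge\max\{\tau_r,1\}$,
$$(r+1)\lceil k/m\rceil\le\tau_r^{r+1}+r+1\le(T-3)^{r+1}.$$
Since $r\ge1$, we also have $1+6/T\le(1+3/T)^{r+1}$. Multiplying these inequalities gives $(r+1)z\le T^{r+1}$, which is (ii).

*Passing to the next stage.* Suppose that $p\ge1$. The number of machines that hold an unfinished open task is a nonincreasing, right-continuous step function during the stage. All these machines are busy. Until Step 2 triggers, work is therefore processed at a rate greater than $m\theta(u)$ at each time $u$.

By (i) and (2), the trigger occurs at some $s<T$, and at most $m\beta(s)(T-s)$ work then remains. This proves (i) for the next stage.

Let $\varphi m\le\theta(s)m$ be the number of machines that hold an unfinished open task at time $s$. Set $z'=\varphi z$. Property (ii) for the next stage follows from (3).

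At the first re-allocation, the other machines have completed their original queues. By Lemma 2 and $3\varphi\le6/T$, at most $\varphi mz+m$ tasks remain open. Distributing them evenly gives at most $z'+2$ per queue.

At a later re-allocation, (iii) shows that at most $\varphi m(z+2)$ open tasks are unstarted. Distributing them evenly gives at most $\varphi(z+2)+1\le z'+2$ per queue. Thus (iii) holds in both cases.

*The last stage.* When $p=0$, property (ii) gives $z\le T-s_0$. Each machine needs at most $1$ time unit for its running task and at most $z+2$ for its open tasks. Its closed tasks take at most $\mathrm{OPT}(d)\le1$. The makespan is at most $T+4=\max\{\tau_r,4\}+8$. $\blacksquare$

### Proof of Theorem 2: lower bounds

Write $\tau=\tau_r$. Fix durations $\delta_p\in[2^{1-p},1]$ for $p\in[r]$, and let $\sigma=\max\{2,\sum_{p=1}^r\delta_p\}$. Take $n=k$ and
$$U=\bigl\{d\in\{0,1,\delta_1,\dots,\delta_r\}^k:\ d([k])\le m\bigr\}.$$
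This set has rank $k$. We will prove that
$$V_r\ge L_r-2\sigma-1.\tag{7}$$

Both lower bounds follow from (7):

- Take $\delta_p=2^{1-p}$, so that $\sigma=2$. To see that $\mathrm{PH}=1$, place the positive tasks in nonincreasing order of duration. At each step, some machine has load below $1$. Both this load and $1$ are multiples of the current duration, so the task fits.
- Take $\delta_p=1$, so that $\sigma\le r+1$. Every scenario consists of at most $m$ unit tasks and zeros, so $\mathrm{PH}=\mathrm{AR}=1$.

To prove (7), let $T=L_r-2\sigma$. We may assume that $T>1$. Then $\tau\ge T+4>5$. Define
$$a_p=\sum_{i=0}^p(i+1)\left(\frac2\tau\right)^i,\qquad c_p=1+\left(\frac{2m}{\tau}+1\right)\sum_{i=1}^p\delta_i.$$

Fix a policy. The adversary will fix each duration when the task starts. Since the policy is deterministic and uses only the past, running it on the resulting vector reproduces the same schedule.

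**Claim.** *Suppose that a stage begins at time $s_0<T$ with $p$ re-allocations left and $N$ unstarted tasks. Let $h=T-s_0$ and $0<\beta\le1/\tau$. If*
$$N/m\ge a_p\,g_p(h,\beta),\tag{8}$$
*then the adversary can force a makespan of at least $T-1$ while giving these $N$ tasks a total duration of at most $(m\beta+1)h+c_p$.*

We use induction on $p$. If $p=0$, then (8) shows that some queue has at least $\lceil h\rceil$ tasks. Give $\lceil h\rceil$ of them duration $1$, and give all other unstarted tasks duration $0$. This costs at most $h+1$ and forces a makespan of at least $T$.

Now let $p\ge1$. If $h\le1$, a task is still unstarted at time $s_0\ge T-1$, so zero durations suffice. Assume that $h>1$.

Number the machines in nonincreasing order of their queue lengths at the start of the stage. With $\beta(s)$ and $\theta(s)$ as in Section 5.2, let $b(s)=\lceil m\theta(s)\rceil$. This function is nonincreasing, and $b(s)\le\lceil2m/\tau\rceil\le m$. A task that starts on machine $j$ during this stage, at a time $s<T$, receives duration $\delta_p$ if $j\le b(s)$ and duration $0$ otherwise.

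*The remaining tasks.* Fix a moment of the stage at a time $s<T$. A machine $j\le b(s)$ has started only tasks of duration $\delta_p$ in this stage. Their number is at most $h/\delta_p+1\le2^ph$. The first $b(s)$ queues had average length at least $N/m$. The number $N(s)$ of unstarted tasks therefore satisfies
$$N(s)\ge b(s)\,(N/m-2^ph).$$
Since $\beta\le1/\tau$,
$$(a_p-a_{p-1})\,g_p(h,\beta)=h\left(\frac{2}{\tau\beta}\right)^p\ge2^ph.$$
Combining these two inequalities with (8) and (3) gives
$$N(s)/m\ge a_{p-1}\,\theta(s)\,g_p(h,\beta)=a_{p-1}\,g_{p-1}(T-s,\beta(s))>0.\tag{9}$$

*The work spent.* On machine $j$, all positive tasks started so far in this stage began in the interval $\{u\in[s_0,s]:j\le b(u)\}$. Their total duration is at most the length of that interval plus $\delta_p$. Summing over $j\le b(s_0)$ and using (2), the total duration assigned in the stage is at most
$$\int_{s_0}^s b(u)\,du+b(s_0)\delta_p\ \le\ (m\beta+1)h-(m\beta(s)+1)(T-s)+c_p-c_{p-1}.\tag{10}$$

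Suppose that the scheduler re-allocates at a time $s<T$. By (9), the induction hypothesis applies with parameter $\beta(s)$. Adding its cost to (10) gives the claimed total.

Suppose instead that there is no re-allocation before $T$. By (9), unstarted tasks remain at every time before $T$, so the makespan is at least $T$. Give duration $0$ to every task that has not started before $T$, and let $s$ tend to $T$ in (10). This proves the claim.

Finally, apply the claim at time $0$ with $p=r$, $N=k$ and $\beta=1/\tau$. We have $a_r\le(1-2/\tau)^{-2}$ and $T\le\tau-4\le\tau(1-2/\tau)^2$. Hence
$$a_r\,g_r(T,1/\tau)=\frac{a_rT\tau^r}{r+1}\le\frac{\tau^{r+1}}{r+1}=\frac km,$$
so (8) holds. Since $c_r\le2\sigma(m/\tau+1)$, the total duration is at most
$$(m/\tau+1)(T+2\sigma)=(m/\tau+1)L_r=m.$$
The constructed scenario belongs to $U$, and (7) follows. $\blacksquare$

### Proof of Corollary 1

If $k/m\le2^r$, then $\tau_r\le2(r+1)^{1/(r+1)}\le4$, and Theorem 2 gives $\rho_r\le12$.

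If $\rho_r\le c$, then $L_r\le c+5$. For $m\ge2c+10$, this implies
$$\frac1{\tau_r}=\frac1{L_r}-\frac1m\ge\frac1{2c+10}.$$
Therefore $k/m\le\tau_r^{r+1}\le(2c+10)^{r+1}$. $\blacksquare$

### Proof of Theorem 3

Let $x=\max\{2,k^{1/(r+2)}\}$. For a set $A$ of tasks, define
$$K(A)=\min\{\ell(A\setminus Z):|Z|\le m\}.$$

In each of the first $r$ stages, sort the unstarted tasks by nonincreasing leverage score and deal them to the machines in cyclic order. End the stage as soon as at most $m/x$ machines are busy. In the last stage, put the $m$ unstarted tasks with the largest scores on different machines, and allocate the rest by Lemma 1.

The case $\hat d=0$ is trivial, so scale the durations to make $\mathrm{OPT}(\hat d)=1$. The total work is at most $m$, and more than $m/x$ machines are busy during the first $r$ stages. Together, these stages last at most $x$ time units.

Consider one of them, with initial unstarted set $A$. The tasks in queue positions $2$ and higher have total score $K(A)$. A task in position $q\ge3$ has score at most the average score of the $m$ tasks in position $q-1$. Hence each queue, without its first two tasks, has total score at most $K(A)/m$.

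At the end of the stage, the unstarted set $A'$ lies in at most $m/x$ queues. Deleting the tasks originally in their first two positions removes at most $2m/x\le m$ tasks. Thus $K(A')\le K(A)/x$.

After $r$ stages, the unstarted set therefore satisfies $K(A)\le k/x^r\le x^2$. In the last stage, each machine needs at most $1$ time unit for its running task and at most $1$ for its separately placed task. By Lemma 1 and $d\le\hat d$, its other tasks take at most $x+2$. The makespan is at most
$$2x+4\le2k^{1/(r+2)}+6.$$
Taking $\hat d=d$ gives the upper bound on $\sup_m\rho_r(m,k)$.

For the lower bound, take $m=\lfloor k^{1/(r+2)}\rfloor$. Then $\tau_r\ge m$, so $L_r\ge m/2$. Theorem 2 gives $\rho_r(m,k)\ge\frac12k^{1/(r+2)}-6$. $\blacksquare$
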